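\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{lmodern,microtype,enumitem}
\usepackage[font={small,it},labelfont=bf]{caption}
\usepackage{tikz}
\usetikzlibrary{arrows.meta}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\setlist[enumerate,1]{label=(\arabic*)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{motivation}[theorem]{Motivation}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Af}{\mathfrak{A}}
\newcommand{\Gf}{\mathfrak{G}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Qc}{\mathcal{Q}}
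\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Mb}{\mathbb{M}}
\newcommand{\Kr}{\mathrm{K}}
\newcommand{\Mr}{\mathrm{M}}
\newcommand{\Prb}{\mathrm{P}}
\newcommand{\dr}{\mathrm{d}}
\newcommand{\miid}{\,\|\,}
\newcommand{\Do}{\mathsf{do}}
\newcommand{\pa}{\mathsf{Pa}}
\newcommand{\anc}{\mathsf{Anc}}
\newcommand{\Distr}{\mathsf{Distr}}
\newcommand{\Intrin}{\mathsf{Intrin}}
\newcommand{\sm}{\setminus}
\newcommand{\tto}{\rightsquigarrow}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\re}{Re}

\title{The ID Algorithm without Reference Measures and a Complete Criterion for Pointwise Causal Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen (arXiv:2603.24333, 2026) recently carried the one-line ID algorithm of Richardson et al.\ (\textit{Ann.\ Statist.} 51(1):334--361, 2023) over to Polish spaces. That theorem assumes weakly continuous mechanisms of full support, and it assumes that every interventional law is equivalent to a product of fixed reference measures. We remove the second assumption. An explicit formula recovers every effect satisfying the classical graphical criterion, at every treatment value, even if the values of a mechanism are mutually singular. We then determine exactly where continuity is needed. For any set of edges along which continuity is given up, and any set of nodes at which densities are assumed, we give a necessary and sufficient graphical criterion for pointwise identification. It covers every mixture of discrete and Euclidean variables and can be checked in polynomial time.
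\end{abstract}

\tableofcontents

\section{Preliminaries}

This section sets up kernels, causal models and graphs in the notation of \cite{chen,forre,fm}, and defines the model classes under study. The main results are Theorems~\ref{thm:id} and~\ref{thm:criterion}.

\begin{notation}[Markov kernels]
All spaces are Polish and carry their Borel $\sigma$-algebras. We write $\Kr(X\miid T)$ for a Markov kernel with input $T$ and output $X$. In a product $\Kr_1\otimes\Kr_2$, the kernel $\Kr_2$ is applied first and both outputs are kept. A kernel has \textbf{full support} if each of its values charges every nonempty open set.
\end{notation}

We use two standard facts \cite[Theorem~1.25]{kallenberg}, \cite[Lemma~2.23 and Theorem~2.24]{forre}. First, every kernel $\Kr(X,Y\miid T)$ factors as $\Kr(X\mid Y\miid T)\otimes\Kr(Y\miid T)$ at all values of $T$, with a jointly measurable first factor. Second, $\Kr\otimes\nu=\Kr'\otimes\nu$ for a probability measure $\nu$ if and only if $\Kr=\Kr'$ $\nu$-a.s.

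\begin{definition}[Causal models]
A \textbf{model} $\Mc$ is a causal Bayesian network with observed nodes $\Vc$ and latent nodes $\Lc$. Thus it has a finite directed acyclic graph on $\Vc\cup\Lc$ and, at each node, a space $\Xc_v$ and a \textbf{mechanism} $\Prb_v(X_v\miid X_{\pa(v)})$. A directed path is \textbf{hidden} if all its interior nodes are latent. The \textbf{observable graph} of $\Mc$ is the acyclic directed mixed graph (ADMG) $\Af$ on $\Vc$ with an edge $w\to v$ if a hidden path leads from $w$ to $v$, and an edge $w\leftrightarrow v$ if hidden paths lead from one latent node to both $w$ and $v$. Interventions replace mechanisms by point masses. For $T\subseteq\Vc$ we put
\[
 \Qc[T]\coloneqq\Prb_\Mc(X_T\miid\Do(X_{\Vc\sm T})).
\]
\end{definition}

\begin{definition}[Intrinsic sets and hedges]
Let $\Gf$ be an ADMG, with induced subgraphs $\Gf_T$. Its \textbf{districts}, which form the set $\Distr(\Gf)$, are the components of its bidirected part. A node is \textbf{fixable} if none of its proper descendants lies in its district. Suppose that $\Gf_S$ has exactly one district.
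\begin{enumerate}
\item $S$ is \textbf{intrinsic}, written $S\in\Intrin(\Gf)$, if the nodes outside $S$ can be deleted one by one, each being fixable in the graph that remains at its turn.
\item A \textbf{hedge} for $S$ is a set $F\supsetneq S$ such that $\Gf_F$ has one district and every node of $F\sm S$ has a directed path to $S$ in $\Gf_F$.
\end{enumerate}
\end{definition}

The next fact is known \cite{sp,shpitser}; we include the short argument.

\begin{lemma}\label{lem:hedge}
Such a set $S$ is intrinsic if and only if it has no hedge.
\end{lemma}

\begin{proof}
If $F$ is a hedge, the first node of $F\sm S$ to be deleted has a descendant in $S$ that lies in its district, so it is not fixable. Conversely, let $S$ be non-intrinsic. Delete fixable nodes outside $S$ for as long as possible, ending at $F\supsetneq S$. The topologically last node of a district is fixable, so the district containing $S$ is the only district of $\Gf_F$. If some nodes of $F\sm S$ had no directed path to $S$ in $\Gf_F$, the last of them would be childless and hence fixable. So $F$ is a hedge.
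\end{proof}

From now on we fix an ADMG $\Af$ on $\Vc$. For each $v\in\Vc$ we fix a space $\Xc_v$ with at least two points, a compatible metric, and a probability measure $\mu_v$ of full support. Such a measure always exists. The latent nodes and their spaces may vary from model to model.

\begin{definition}[Model classes]\label{def:class}
Let $\Delta\subseteq\Vc$ be a set of \textbf{dominated nodes}, and let $\Rc$ be a set of directed edges of $\Af$, called \textbf{Borel edges}. In a model, a parent $w$ of $v$ is \textbf{exempt} if $w$ is a latent root or $(w\to v)\in\Rc$. The class $\Mb(\Af;\Delta,\Rc)$ consists of the models with observable graph $\Af$ that satisfy the following.
\begin{enumerate}[label=(M\arabic*),leftmargin=*]
\item For $v\in\Vc$, the mechanism $\Prb_v$ has full support. If $v\in\Delta$, all its values are equivalent to $\mu_v$.
\item For $v\in\Vc\cup\Lc$ and each fixed value of the exempt parents, $\Prb_v$ is jointly continuous in the other parents. Continuity is in total variation if $v\in\Delta$ and in the weak topology otherwise.
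\end{enumerate}
We write $\Mb(\Af)\coloneqq\Mb(\Af;\emptyset,\emptyset)$. This class does not depend on the measures $\mu_v$.
\end{definition}

By Scheff\'e's lemma, a density that is continuous in the parents gives continuity in total variation. For the same reason, a node with a countable discrete space can be added to $\Delta$ without changing the class.

\begin{definition}[Transparent paths]
A directed path $w\to s_1\to\dots\to s_k\to v$ of $\Af$, with $k\ge0$, is \textbf{transparent} if no $s_i$ lies in $\Delta$ and its last edge lies in $\Rc$. We then write $w\tto v$, and $w\tto T$ if $v\in T$. The ADMG $\Af^+$ is obtained from $\Af$ by adding an edge $w\to v$ whenever $w\tto v$.
\end{definition}

\begin{notation}[The query]
The sets $A,B\subseteq\Vc$ are nonempty and disjoint, and $\Dc\coloneqq\anc_{\Af_{\Vc\sm B}}(A)\supseteq A$. The effect is \textbf{identifiable at $x_B$} in a class if any two of its models with the same law $\Prb_\Mc(X_\Vc)$ have the same law $\Prb_\Mc(X_A\miid\Do(X_B=x_B))$.
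\end{notation}

All parents of $\Dc$ lie in $\Dc\cup B$. Hence $\Qc[\Dc]$ depends only on $x_B$, and its $A$-marginal is the effect.

\begin{lemma}\label{lem:conv}
Let $\nu_n\to\nu$ weakly.
\begin{enumerate}
\item If the Borel functions $f_n$ are uniformly bounded and $f_n(x_n)\to f(x)$ whenever $x_n\to x$, then $\int f_n\,\dr\nu_n\to\int f\,\dr\nu$.
\item If $\Kr_n(\cdot\miid x_n)\to\Kr(\cdot\miid x)$ weakly whenever $x_n\to x$, then $\Kr_n\otimes\nu_n\to\Kr\otimes\nu$ weakly.
\end{enumerate}
\end{lemma}

\begin{proof}
Skorokhod's representation and bounded convergence give (1). For (2), integrate a bounded continuous function, and apply (1) to the inner integral and then to the outer one.
\end{proof}

\section{Motivating questions and examples}

We raise one question about reference measures and one about continuity, and then compare our answers with earlier work.

\subsection{Reference measures}

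\begin{motivation}\label{mot:reference}
Chen \cite[Section~5]{chen} considers the class $\Mb_c^+(\Af)$ of models in which all mechanisms, including the latent ones, have full support and are jointly weakly continuous in all parents, and for which there are $\sigma$-finite measures $\lambda_v$ with
\begin{equation}\label{eq:domination}
 \bigotimes_{v\in T}\lambda_v\ll\Qc[T](\cdot\miid x_{\Vc\sm T})\ll\bigotimes_{v\in T}\lambda_v
 \qquad\text{for all }T\subseteq\Vc\text{ and all }x_{\Vc\sm T}.
\end{equation}
Theorem~5.3 of that paper gives a pointwise formula for the effect in this class when $\Distr(\Af_\Dc)\subseteq\Intrin(\Af)$. Does identification hold in the larger class $\Mb(\Af)$, where \eqref{eq:domination} is absent?
\end{motivation}

Condition \eqref{eq:domination} excludes simple mechanisms. A quantity that is either carried over or drawn afresh has a kernel such as $\frac12\delta_x+\frac12\Nc(0,1)$, which no $\sigma$-finite measure dominates. The next two examples show why the existing methods do not answer the question. In both, $\beta_p$ is the law of $\sum_{k\ge1}2^{-k}Z_k$ for independent Bernoulli$(p)$ variables $Z_k$, with $p\in[\frac13,\frac23]$. This kernel is weakly continuous and has full support on $[0,1]$. The upper frequency $d(x)$ of ones in the binary expansion of $x$ equals $p$ for $\beta_p$-almost every $x$.

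\begin{example}[A continuous output can be wrong]\label{ex:wrong}
Take the graph with edges $c\to b\to a$ and $c\to a$. Let $X_c$ be uniform on $[\frac13,\frac23]$, and let $\Prb_b=\beta_{x_c}$ and $\Prb_a=\Nc(x_b+x_c,1)$. Then
\[
 \Kr(\cdot\miid x_b,x_c)\coloneqq
 \begin{cases}\Nc(x_b+x_c,1),&d(x_b)=x_c,\\ \Nc(7,1),&d(x_b)\ne x_c\end{cases}
\]
is a version of $\Prb_\Mc(X_a\mid X_b,X_c)$. Fixing $b$ as in \cite[Definition~5.1]{chen} with this version gives $\Nc(7,1)\otimes\Prb_\Mc(X_c)$ at every $x_b$. This output is continuous in $x_b$ and is nowhere correct. The product over districts has the same problem. If we add an unused edge $c\leftrightarrow a$, then $\Kr$ is also a conditional of the district kernel $\Qc[\{a,c\}]$ once its second case is reset to $\Nc(x_b+x_c,1)$ and its first case is chosen arbitrarily. Yet the first case carries all the mass in the product with $\Qc[\{b\}]$.
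\end{example}

\begin{example}[Continuous conditionals need not exist]\label{ex:nocont}
Take the front-door graph $b\to m\to a$, $b\leftrightarrow a$, with a latent fair bit $X_u$ and mechanisms $\Prb_b=\beta_{(1+x_u)/3}$, $\Prb_m=\Nc(x_b,1)$ and $\Prb_a=\Nc(x_m+x_u,1)$. Here $X_b$ determines $X_u$ almost surely, while $(X_b,X_m)$ has full support given either value of $X_u$. A continuous version of $\Prb_\Mc(X_a\mid X_b,X_m)$ would therefore equal both $\Nc(x_m,1)$ and $\Nc(x_m+1,1)$ everywhere.
\end{example}

\subsection{Continuity}

\begin{motivation}\label{mot:continuity}
Thresholds and decision rules give discontinuous mechanisms, and \cite[Section~6]{chen} asks for further conditions that yield pointwise identification. For which pairs $(\Delta,\Rc)$ is the effect identifiable at $x_B$ in $\Mb(\Af;\Delta,\Rc)$?
\end{motivation}

\begin{example}[The napkin graph]\label{ex:napkin}
Consider the effect of $b$ on $a$ in Figure~\ref{fig:napkin}, with real variables and Gaussian $\mu_v$. Theorem~\ref{thm:criterion} shows that it is identifiable exactly when
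\[
 (b\to a)\notin\Rc\qquad\text{and}\qquad\bigl[(z\to b)\notin\Rc\ \text{ or }\ z\in\Delta\bigr].
\]
So continuity can be indispensable along an edge that the intervention removes, and a density at the tail of that edge can take its place. The reason is that $X_z$ may encode $X_w$, as in Example~\ref{ex:wrong}, and a discontinuous mechanism at $b$ may decode it. This imitates an edge $w\to b$.
\end{example}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=Latex,nd/.style={draw,circle,minimum size=19pt,inner sep=0pt}]
\begin{scope}
\node[nd](w) at (0,0){$w$};\node[nd](z) at (1.5,0){$z$};
\node[nd](b) at (3,0){$b$};\node[nd](a) at (4.5,0){$a$};
\draw[->](w)--(z);\draw[->,dashed](z)--(b);\draw[->](b)--(a);
\draw[<->](w) to[bend left=35](b);\draw[<->](w) to[bend left=50](a);
\node at (2.25,-1.2){$\Af$};
\end{scope}
\begin{scope}[xshift=7cm]
\node[nd](w) at (0,0){$w$};\node[nd](z) at (1.5,0){$z$};
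\node[nd](b) at (3,0){$b$};\node[nd](a) at (4.5,0){$a$};
\draw[->](w)--(z);\draw[->](z)--(b);\draw[->](b)--(a);
\draw[->](w) to[bend right=35](b);
\draw[<->](w) to[bend left=35](b);\draw[<->](w) to[bend left=50](a);
\node at (2.25,-1.2){$\Af^+$};
\end{scope}
\end{tikzpicture}
\caption{The graphs of Example~\ref{ex:napkin} when $z\notin\Delta$ and the dashed edge is the only Borel edge.}
\label{fig:napkin}
\end{figure}

\subsection{Relation to earlier work}

Identification through districts is due to Tian and Pearl \cite{tp}. Completeness for discrete models was proved in \cite{hv,sp}, and the formulation by fixing comes from \cite{rers}. The role of positivity in the discrete theory is examined in \cite{cd,hwang,kivva}. The graph $\Af^+$ resembles the functional elimination of Chen and Darwiche \cite{cd}, which joins the parents of a deterministic node to its children. In our setting it is the node that determines its parents, and the node stays in the graph.

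For general spaces, Forr\'e \cite{forre} and Forr\'e and Mooij \cite{fm} obtain common conditional versions and use absolute continuity to control arbitrary ones. Chen and Mooij \cite{cm} extend measure-theoretic identification to partial ancestral graphs with selection. The treatments of continuous variables in \cite{rr,tikka} work with absolute continuity or densities.

Closest to our work, besides \cite{chen}, is that of Gill and Robins \cite{gr}. They make the $g$-formula unambiguous by assuming continuity of the relevant observed conditionals. We take from them the use of continuity together with supports, and conditioning on shrinking balls. By Example~\ref{ex:nocont}, their assumption can fail in $\Mb(\Af)$. Our argument uses continuity in one variable at a time, with the past of that variable held fixed.

\section{Common conditional versions}\label{sec:blocks}

We cut models into pieces that can be recombined, and construct conditionals that do not depend on how this is done.

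\begin{definition}[Blocks and networks]
For $T\subseteq\Vc$, let $\Lc(T)$ be the set of latent nodes with a hidden path to $T$. The \textbf{block} $\Mc[T]$ consists of the mechanisms of $T\cup\Lc(T)$. We allow the mechanisms of some nodes of $T$ to be replaced by constant probability measures. These nodes are \textbf{inactive} and lose their incoming edges; the other nodes of $T$ are \textbf{active}. A \textbf{network} is a partition of $\Vc$ with one block for each part. The blocks may come from different models with observable graph $\Af$, and each has its own copies of its latent variables.
\end{definition}

Three facts follow from the definitions.
\begin{enumerate}[label=(B\arabic*),leftmargin=*]
\item If no bidirected edge joins the disjoint sets $T$ and $T'$, then $\Lc(T)\cap\Lc(T')=\emptyset$. So $\Mc[T\cup T']$ is the same as the two blocks $\Mc[T]$ and $\Mc[T']$.
\item If $G$ is the set of active nodes of a block, its latent nodes outside $\Lc(G)$ can be deleted without changing the law of $X_\Vc$.
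\item If $\Mc\in\Mb(\Af)$, substituting a value $x_{\Vc\sm T}$ into $\Mc[T]$ gives a model in $\Mb(\Af_T)$. Its kernels $\Qc[T']$, $T'\subseteq T$, are those of $\Mc$ at this value.
\end{enumerate}

Fix a topological order $\prec$ of $\Af$. Place each latent node of a block just before the first observed node of the block to which it has a hidden path, ordering the latent nodes in one place topologically. Every node then follows its parents, so a network has a well-defined joint law.

Now distinguish one block, on the set $T$. The latent variables placed just before $v$ are denoted by $U_v$ if $v\in T$ and by $Y_v$ if $v\notin T$; the other symbol denotes a constant. Put $Z_v\coloneqq(Y_v,X_v)$. The joint law is the product, in the order $\prec$, of kernels
\begin{equation}\label{eq:sequential}
 \Mr_t(U_t,X_t\miid U_{\prec t},X_{\prec t})\quad(t\in T),
 \qquad \Gamma_v(Z_v\miid Z_{\prec v})\quad(v\notin T).
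\end{equation}
The following statement is of the kind supplied by Forr\'e's strong global Markov property \cite[Theorem~6.3]{forre}. We prove it with the usual filtering recursion.

\begin{lemma}[Common versions]\label{lem:common}
There are kernels $\Pi_v(U_{\prec v}\miid X_{\prec v})$, $v\in\Vc$, and $q_t(X_t\miid X_{\prec t})$, $t\in T$, depending only on the block and the order, such that for arbitrary kernels $\Gamma_v$ in \eqref{eq:sequential}:
\begin{enumerate}
\item $\Pi_v$ is a conditional law of $U_{\prec v}$ given $Z_{\prec v}$, and also given $Z_{\preceq v}$ if $v\notin T$;
\item the law of $Z_\Vc$ is the ordered product of the $q_t$ and the $\Gamma_v$. In particular, $q_t$ is a conditional law of $X_t$ given $X_{\prec t}$.
\end{enumerate}
Both assertions persist if arguments $x_w$ with $w\notin T$ are replaced by $\rho_w(x_w)$ in all of $\Mr_t,\Pi_v,q_t$, for Borel maps $\rho_w:\Xc_w\to\Xc_w$.
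\end{lemma}

\begin{proof}
At the first node, $\Pi_v$ is trivial. Suppose that $(U_{\prec v},Z_{\prec v})$ has law $\Pi_v\otimes\Prb(Z_{\prec v})$, and let $v'$ denote the next position. If $v\notin T$, then $\Gamma_v$ does not read $U_{\prec v}$, and Fubini's theorem gives
\[
 \Gamma_v\otimes\Pi_v\otimes\Prb(Z_{\prec v})=\Pi_v\otimes\Gamma_v\otimes\Prb(Z_{\prec v}).
\]
We put $\Pi_{v'}\coloneqq\Pi_v$. If $v\in T$, we define $\Pi_{v'}$ and $q_v$ by the disintegration
\[
 \Mr_v\otimes\Pi_v=\Pi_{v'}\otimes q_v .
\]
In both cases the induction continues and gives (1) and (2). The last display holds at every $x_{\prec v}$, so it survives the substitution.
\end{proof}

\begin{lemma}[Replacing a block]\label{lem:replace}
Suppose that two networks give $X_\Vc$ the same law $\nu$, and that each has a block on $T$, with kernels $q_t^1$ and $q_t^2$ respectively. Then $q_t^1=q_t^2$ $\nu$-a.s.\ for $t\in T$. If the block on $T$ in the first network is replaced by that of the second, the law of $Z_\Vc$ does not change.
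\end{lemma}

\begin{proof}
Both kernels are versions of $\nu(X_t\mid X_{\prec t})$. Compare the two products in Lemma~\ref{lem:common}(2), before and after replacement, by induction along $\prec$. At $v\notin T$ they use the same kernel. At $t\in T$, the law of $Z_{\prec t}$ is unchanged by the induction hypothesis, and $q_t^1=q_t^2$ almost surely under this law.
\end{proof}

\begin{lemma}[Continuity with the past held fixed]\label{lem:future}
Consider a network whose blocks come from $\Mb(\Af;\Delta,\Rc)$, a distinguished block on $T$, and $z\in\Vc\sm T$. Put $Z^-\coloneqq(Z_{\prec z},Y_z)$, and let $\kappa(X_z\miid Z^-)$ be the mechanism of $z$. There is a kernel $\Kr(X_{\succ z}\miid Z^-,X_z)$ such that
\[
 \Prb(X_{\succ z},X_z,Z^-)=\Kr\otimes\kappa\otimes\Prb(Z^-),
\]
and neither $\Kr$ nor $\Prb(Z^-)$ depends on $\kappa$. Moreover:
\begin{enumerate}
\item if all observed nodes after $z$ lie in $T$, then $\Kr$ reads $Z^-$ only through $X_{\prec z}$;
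\item if no transparent path leads from $z$ to an active node, then $\Kr$ is weakly continuous in $x_z$ for every fixed value of $Z^-$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: construction.} Multiply all mechanisms placed after $z$ and marginalize, to obtain a kernel $\mathrm R(X_{\succ z}\miid U_{\prec z},Z^-,X_z)$. Define $\Kr$ by integrating the argument $U_{\prec z}$ against $\Pi_z$. Lemma~\ref{lem:common}(1) gives the factorization. The construction does not involve $\kappa$, and (1) follows from \eqref{eq:sequential}. Since $\Pi_z$ does not read $x_z$, bounded convergence reduces (2) to continuity of $\mathrm R$ in $x_z$.

\textbf{Step 2: continuity.} Let $J$ consist of $z$ and all nodes of the network, observed or latent, that are reached from $z$ by a directed path whose nodes after $z$ avoid $\Delta$. There is no latent root in $J$. No Borel edge leads from $J$ to an active node, since it would end a transparent path from $z$. By (M2), every mechanism after $z$ is therefore jointly continuous in $x_J$ when the other coordinates are fixed. A node outside $J$ that has a parent in $J$ lies in $\Delta$. So for nodes outside $J$ this continuity holds in total variation.

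Consider bounded Borel functions of an initial segment of the variables that are jointly continuous in the $J$-coordinates when the others are fixed. This property is preserved when the last variable, at a node $v$ after $z$, is integrated against its mechanism. For $v\in J$ this is Lemma~\ref{lem:conv}(1). For $v\notin J$, let $f_n,f$ and $\nu_n,\nu$ be the integrands and measures along a convergent sequence of $J$-coordinates. Then
\[
 \Bigl|\int f_n\,\dr\nu_n-\int f\,\dr\nu\Bigr|
 \le\|f_n\|_\infty\,|\nu_n-\nu|(\Xc_v)+\int|f_n-f|\,\dr\nu\longrightarrow0 .
\]
Start with a bounded continuous function of $x_{\succ z}$ and integrate backwards until $z$ is reached. This proves the required continuity of $\mathrm R$.
\end{proof}

\section{A one-line ID algorithm without reference measures}

We answer Motivation~\ref{mot:reference}. Both fixing and the product over districts are replaced by limits of operations that are insensitive to null sets.

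\subsection{The fixing operation}

\begin{definition}[Fixing by shrinking balls]
Let $r$ be fixable in $\Af_T$, let $N\subseteq T\sm\{r\}$ be its set of non-descendants in $\Af_T$, and let $\nu$ be a law on $\Xc_T$. For $x_r\in\Xc_r$, let $O_\varepsilon$ be the open ball of radius $\varepsilon$ about $x_r$, and put
\[
 \nu_\varepsilon(E)\coloneqq\mathbb E_\nu\left[\frac{\one\{X_{T\sm\{r\}}\in E\}\,\one\{X_r\in O_\varepsilon\}}{\nu(X_r\in O_\varepsilon\mid X_N)}\right],
 \qquad
 \phi_r(\nu)(\cdot\miid x_r)\coloneqq\lim_{\varepsilon\downarrow0}\nu_\varepsilon ,
\]
provided the denominators are almost surely positive and the weak limit exists. A kernel is fixed separately at each value of its inputs.
\end{definition}

The measure $\nu_\varepsilon$ is the same for every version of the denominator.

\begin{proposition}\label{prop:fix}
Let $\Mc\in\Mb(\Af)$ and let $r$ be fixable in $\Af_T$. Then $\phi_r(\Qc[T])$ is defined and equals $\Qc[T\sm\{r\}]$ at every input value.
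\end{proposition}

\begin{proof}
By (B3) we may assume $T=\Vc$. Put $\nu=\Prb_\Mc(X_\Vc)$, let $L$ be the set of proper descendants of $r$, and choose a topological order with $N\prec r\prec L$. By (B1), $\Mc$ splits into a block on the district of $r$ and a block on its complement. Distinguish the latter, which contains $L$ because $r$ is fixable. There are no transparent paths, since $\Rc=\emptyset$.

Apply Lemma~\ref{lem:future} with $\kappa=\Prb_r$ and with $\kappa=\delta_{x_r}$, and marginalize the latent variables. We obtain one kernel $\Kr(X_L\miid X_N,X_r)$, weakly continuous in $x_r$ for each $x_N$, with
\[
 \nu=\Kr\otimes\gamma\otimes\nu(X_N),\qquad
 \Qc[\Vc\sm\{r\}](\cdot\miid x_r)=\Kr(X_L\miid X_N,x_r)\otimes\nu(X_N).
\]
Here $\gamma(X_r\miid X_N)$ is the average of $\Prb_r$ over the conditional law of $Z^-$ given $X_N$, so it has full support. For a bounded continuous $f$, put $g(x_N,x_r)=\int f(x_N,x_L)\,\Kr(\dr x_L\miid x_N,x_r)$. Then
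\[
 \int f\,\dr\nu_\varepsilon=\int\frac{\int_{O_\varepsilon}g(x_N,x_r')\,\gamma(\dr x_r'\miid x_N)}{\gamma(O_\varepsilon\miid x_N)}\,\nu(\dr x_N).
\]
The quotient is bounded by $\|f\|_\infty$ and tends to $g(x_N,x_r)$ for every $x_N$. Bounded convergence finishes the proof.
\end{proof}

For $D\in\Intrin(\Af)$, let $\phi_{\Vc\sm D}$ be the composition of these operations along any admissible sequence of deletions. Proposition~\ref{prop:fix} gives $\phi_{\Vc\sm D}(\Prb_\Mc(X_\Vc))=\Qc[D]$.

\subsection{The product over districts}

Choose a dense sequence in each $\Xc_v$. Let $[x]_n$ be the point nearest to $x$ among its first $n$ terms, with ties resolved by the smallest index. This map is Borel and has finite range, and $[x_n]_n\to x$ whenever $x_n\to x$. Tuples are rounded coordinatewise.

\begin{definition}[Rounded product]
Fix $x_B$ and a topological order. For $t\in D\in\Distr(\Af_\Dc)$, let $D_t$ and $D_t'$ be the sets of predecessors of $t$ in $D$ and in $\Dc\sm D$. The marginal of $\Qc[D]$ on $D_t\cup\{t\}$ reads only the inputs $x_B$ and $x_{D_t'}$. For each of the finitely many values $y$ of $[x_{D_t'}]_n$, choose any version $k_t(\cdot\miid x_{D_t},y)$ of the conditional law of $X_t$ given $X_{D_t}$ under this marginal at $(x_B,y)$. Define
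\[
 \bigotimes^{(n)}_{D\in\Distr(\Af_\Dc)}\Qc[D]
 \coloneqq\bigotimes_{t\in\Dc}k_t\bigl(X_t\miid X_{D_t},[X_{D_t'}]_n\bigr),
\]
where the kernels on the right are applied in topological order.
\end{definition}

Only the values passed from one district to another are rounded.

\begin{proposition}\label{prop:product}
For $\Mc\in\Mb(\Af)$, the rounded product does not depend on the versions $k_t$. It converges weakly to $\Qc[\Dc](\cdot\miid x_B)$ as $n\to\infty$.
\end{proposition}

\begin{proof}
By (B3) we may substitute $x_B$ and assume $\Dc=\Vc$. Split $\Mc$ into one block for each district. In each block, round all arguments that belong to other districts. Let $\nu_n$ be the resulting law of $X_\Vc$.

\textbf{Step 1: the rounded product is $\nu_n$.} Let $q_t$ be the kernel that Lemma~\ref{lem:common} assigns to the unrounded block containing $t$. By that lemma, $\nu_n$ is the ordered product of the kernels $q_t(\cdot\miid x_{D_t},[x_{D_t'}]_n)$. Taking point masses for the $\Gamma_v$ shows that $\Qc[D]$ is the ordered product of the $q_t$, $t\in D$. Hence, for each rounded value $y$, the Borel set
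\[
 E_y\coloneqq\{x_{D_t}:k_t(\cdot\miid x_{D_t},y)\ne q_t(\cdot\miid x_{D_t},y)\}
\]
is null under $\Qc[D](X_{D_t}\miid y)$. We claim that
\begin{equation}\label{eq:rounded}
 \nu_n\bigl(X_{D_t}\in E_y,\ [X_{D_t'}]_n=y\bigr)\le\Qc[D](X_{D_t}\in E_y\miid y)=0 .
\end{equation}
Write the left side as an iterated integral. On the event in question, the rounded arguments of the kernels $q_w$, $w\in D_t$, are coordinates of $y$. We may therefore replace them by these constants. Next remove the constraint $[x_{D_t'}]_n=y$, which can only increase the integral. The kernels $q_w$, $w\in D_t$, no longer read $x_{D_t'}$, so these coordinates integrate out and \eqref{eq:rounded} follows.

Summing \eqref{eq:rounded} over $y$ shows that $k_t(\cdot\miid x_{D_t},[x_{D_t'}]_n)$ is a version of $\nu_n(X_t\mid X_{\prec t})$. The product of these kernels is thus $\nu_n$.

\textbf{Step 2: convergence.} Fix the values of all latent roots. By (M2) and the property of $[\cdot]_n$ noted above, each remaining mechanism, with its arguments rounded as prescribed, converges to the original one in the sense of Lemma~\ref{lem:conv}(2). Applying that lemma node by node gives weak convergence of the conditional laws of $X_\Vc$. The law of the latent roots does not depend on $n$, so bounded convergence gives $\nu_n\to\Prb_\Mc(X_\Vc)$.
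\end{proof}

\begin{theorem}[ID algorithm without reference measures]\label{thm:id}
If $\Distr(\Af_\Dc)\subseteq\Intrin(\Af)$, then for every $\Mc\in\Mb(\Af)$ and every $x_B\in\Xc_B$,
\[
 \Prb_\Mc(X_A\in\cdot\miid\Do(X_B=x_B))
 =\lim_{n\to\infty}\Bigl(\bigotimes^{(n)}_{D\in\Distr(\Af_\Dc)}\phi_{\Vc\sm D}\bigl(\Prb_\Mc(X_\Vc)\bigr)\Bigr)(\cdot\times\Xc_{\Dc\sm A})
\]
as a weak limit. This holds for all choices of fixing sequences, conditional versions, topological order and dense sequences. If $\Distr(\Af_\Dc)\nsubseteq\Intrin(\Af)$, the effect is not identifiable at any $x_B$, even in $\Mb_c^+(\Af)$ on the given spaces.
\end{theorem}

\begin{proof}
Propositions~\ref{prop:fix} and~\ref{prop:product} give the formula. The last assertion is the case $\Delta=\Vc$, $\Rc=\emptyset$ of Proposition~\ref{prop:necessary} below.
\end{proof}

\begin{remark}[Finite spaces and input nodes]
On finite spaces, small balls are singletons and rounding is eventually the identity, so we recover \cite[Theorem~48]{rers}. For a model with input nodes, the formula applies at each fixed input value. No continuity in the inputs is needed.
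\end{remark}

\section{More on continuity and densities: a complete criterion}

We turn to Motivation~\ref{mot:continuity}.

\begin{theorem}[Pointwise identification]\label{thm:criterion}
Let $x_B^*\in\Xc_B$. The effect is identifiable at $x_B^*$ in $\Mb(\Af;\Delta,\Rc)$ if the following conditions hold:
\begin{enumerate}[label=(C\arabic*),leftmargin=*]
\item every $b\in B$ with $b\tto\Dc$ satisfies $b\in\Delta$ and $\mu_b(\{x_b^*\})>0$;
\item $\Distr(\Af_\Dc)\subseteq\Intrin(\Af^+)$.
\end{enumerate}
If the spaces $\Xc_v$ with $v\in\Vc\sm\Delta$ have no isolated points, both conditions are also necessary.
\end{theorem}

Discrete nodes can be placed in $\Delta$, so this is an equivalence for every mixture of discrete and Euclidean variables. Transparent paths are found by graph search, and the greedy deletion in the proof of Lemma~\ref{lem:hedge} decides (C2). Once we know which $x_b^*$ are atoms, the criterion thus takes polynomial time.

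\begin{remark}[Special cases]
Suppose that no $x_b^*$ is an atom of $\mu_b$.
\begin{enumerate}
\item If $\Delta=\Vc$, then $\Af^+=\Af$. An effect satisfying the classical criterion needs continuity exactly along the edges from $B$ to $\Dc$.
\item If $\Delta=\emptyset$, the variables are Euclidean and there are no bidirected edges, then (C2) is automatic. Continuity is needed exactly along the directed paths from $B$ to $A$ that do not return to $B$.
\item In Example~\ref{ex:napkin} we have $\Dc=\{a\}$, and (C1) says that $(b\to a)\notin\Rc$. Then $w\to b$ is the only possible new edge of $\Af^+$. If it is present, $\{w,b,a\}$ is a hedge. Otherwise $z,w,b$ can be deleted in this order.
\end{enumerate}
\end{remark}

\subsection{Sufficiency}

The proof is a hybrid argument. We place blocks of two models in the same surroundings, and show that they remain indistinguishable as the surroundings change.

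\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:criterion}]
Let $\Mc^1,\Mc^2\in\Mb(\Af;\Delta,\Rc)$ have the same observational law, and fix a topological order of $\Af$. A \emph{configuration} consists of a set $T\subseteq\Vc$ and, for each $v\in\Vc\sm T$, a kernel $\kappa_v$ that is either the mechanism $\Prb_v^1$ of $\Mc^1$ or a constant measure. It defines two networks. Network $j$ has the distinguished block $\Mc^j[T]$, and both have the block $\Mc^1[\Vc\sm T]$ with the mechanisms $\kappa_v$.

A configuration is \emph{good} if its two networks give $X_\Vc$ the same law. For $G\subseteq\Vc\sm T$, let $(T,G)$ be the configuration with $\kappa_v=\Prb^1_v$ for $v\in G$ and $\kappa_v=\mu_v$ otherwise. By hypothesis, $(\Vc,\emptyset)$ is good.

\medskip
\noindent\textbf{Step 1: three moves that preserve goodness.}

\emph{Splitting.} Let $(T,G)$ be good, and let $T$ be the disjoint union of $T'$ and $T''$. Suppose that no bidirected edge joins two of the sets $T',T'',G$. Then $(T',G\cup T'')$ is good. Indeed, by (B1) network $j$ has a block $\Mc^j[T']$. By Lemma~\ref{lem:replace}, putting $\Mc^2[T']$ into network~1 preserves the law of $X_\Vc$. By (B1) and (B2), the other blocks of network~1 amount to $\Mc^1[G\cup T'']$ together with the constants $\mu_v$.

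\emph{Dropping.} If $(T,G)$ is good and $z\in T$ has no $\Af$-child in $T\cup G$, then $(T\sm\{z\},G)$ is good. In both networks $z$ has no observed proper descendant. The move therefore preserves the law of $X_{\Vc\sm\{z\}}$, and it makes $X_z$ an independent variable with law $\mu_z$.

\emph{Exchange.} In a good configuration, let $z\notin T$ and suppose that $\kappa_z$ has full support. Replacing $\kappa_z$ by another choice $\kappa_z'$ preserves goodness if
\begin{enumerate}[label=(\alph*)]
\item $\kappa_z'\ll\kappa_z$ at every value of the arguments, or
\item no transparent path leads from $z$ to an active node.
\end{enumerate}
Indeed, by Lemma~\ref{lem:replace} the two networks give $Z_\Vc$ the same law. Let $\Kr^1,\Kr^2$ be their kernels from Lemma~\ref{lem:future}. For almost every value of $Z^-$, these agree at $\kappa_z$-almost every $x_z$. Under (a), they then agree at $\kappa_z'$-almost every $x_z$. Under (b), they are continuous in $x_z$ and agree on a dense set, so they agree at every $x_z$. In both cases
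\[
 \Kr^1\otimes\kappa_z'\otimes\Prb(Z^-)=\Kr^2\otimes\kappa_z'\otimes\Prb(Z^-).
\]

\medskip
\noindent\textbf{Step 2: reaching a district.} For $T\subseteq\Vc$ put
\[
 H(T)\coloneqq\{s\in\Vc\sm\Delta:s\tto T\},\qquad\overline T\coloneqq T\cup H(T).
\]
Both sets increase with $T$. Concatenating paths gives
\begin{equation}\label{eq:concat}
 v\in H(T)\ \text{ and }\ (z\to v\text{ or }z\tto v)\quad\Longrightarrow\quad z\tto T .
\end{equation}
Consequently,
\begin{equation}\label{eq:closed}
 z\notin\Delta\cup\overline T\quad\Longrightarrow\quad\text{no transparent path leads from $z$ to $\overline T$.}
\end{equation}

Say that $T$ is \emph{reached} if $(T,\overline T\sm T)$ is good and no bidirected edge joins $T$ to $\overline T\sm T$. The set $\Vc$ is reached. We show that every $S\in\Distr(\Af_\Dc)$ is reached. It suffices to find, for a reached set $T\supsetneq S$, a reached set $T'$ with $S\subseteq T'\subsetneq T$. By (C2) and Lemma~\ref{lem:hedge}, $T$ is not a hedge for $S$ in $\Af^+$. This leaves two cases.

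\emph{Case 1: $\Af_T$ has several districts.} Let $T'$ be the one containing $S$. No bidirected edge joins $T'$ to $\overline T\sm T'$, which contains $\overline{T'}\sm T'$. By splitting, we pass to the good configuration $(T',\overline T\sm T')$.

\emph{Case 2: the set $T'$ of ancestors of $S$ in $(\Af^+)_T$ is smaller than $T$.} A node $z\in T\sm T'$ has no $\Af^+$-child in $T'$. Hence $z\notin\overline{T'}$, and by \eqref{eq:concat} it has no $\Af$-child in $\overline{T'}$. In particular $\overline{T'}\sm T'\subseteq\overline T\sm T$, so no bidirected edge joins $T'$ to $\overline{T'}\sm T'$. We keep the configuration $(T,\overline T\sm T)$.

In either case the set of active nodes is $\overline T$. We give the nodes $z\in\overline T\sm\overline{T'}$ the constant mechanisms $\mu_z$, one at a time and in decreasing order. At the turn of $z$, all active nodes after $z$ lie in $\overline{T'}$. If $z$ belongs to the distinguished block, we are in Case~2 and may drop it. Otherwise we use an exchange. It is allowed by (a) and (M1) if $z\in\Delta$, and by (b) and \eqref{eq:closed} if $z\notin\Delta$. We end at $(T',\overline{T'}\sm T')$, so $T'$ is reached.

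\medskip
\noindent\textbf{Step 3: passing to the intervention.} Let $\nu^j$ be the law of $X_\Vc$ in the network made of $\Mc^j[\Dc]$, the point masses $\delta_{x_b^*}$ for $b\in B$, and the measures $\mu_v$ at the remaining nodes. Its $A$-marginal is the effect in $\Mc^j$. For $t\in S\in\Distr(\Af_\Dc)$, let $q_t^j$ be the kernel of $\Mc^j[S]$ from Lemma~\ref{lem:common}. By (B1), $\nu^j$ is the ordered product of the kernels $q_t^j$, $t\in\Dc$, and the constants just listed.

Fix $S$. On a transparent path from a node of $H(S)$ to $S$, every node but the last lies outside $\Delta$ and starts a transparent path to $S$. By (C1) the path avoids $B$. Hence $\overline S\subseteq\Dc$.

Start from the good configuration $(S,\overline S\sm S)$, and visit the nodes $z\in(\Dc\cup B)\sm\overline S$ in increasing order. Exchange $\mu_z$ for $\Prb_z^1$ if $z\in\Dc$, and for $\delta_{x_z^*}$ if $z\in B$. At the turn of $z$, all active nodes after $z$ lie in $\overline S$. For $z\in\Dc$, the exchange is allowed by (M1) or \eqref{eq:closed}, as before. For $z\in B$, either (b) holds, or $z\tto\Dc$ and (C1) gives $\delta_{x_z^*}\ll\mu_z$.

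The final configuration is good. By (B1) and (B2), its first network gives $X_\Vc$ the law $\nu^1$. Lemma~\ref{lem:replace} yields $q_t^1=q_t^2$ $\nu^1$-a.s.\ for $t\in S$. As $S$ was arbitrary, this holds for all $t\in\Dc$. Induction along $\prec$ now gives $\nu^1=\nu^2$.
\end{proof}

\subsection{Necessity}

We adapt the parity construction of Shpitser and Pearl \cite{sp}. A nonconstant bit cannot be read continuously from a connected space, so we use signals in the unit circle $\mathbb T\subseteq\mathbb C$. The nodes outside $\Delta$ will also encode their parents. In this subsection, $\pa(v)$ refers to $\Af$.

\begin{lemma}[Base kernels]\label{lem:base}
Let $v\in\Vc$, and assume that $\Xc_v$ has no isolated points if $v\notin\Delta$. There are a continuous map $\chi_v:\Xc_v\to\mathbb T$, equal to $1$ on a nonempty open set, and a weakly continuous kernel $\Lambda_v(X_v\miid X_{\pa(v)})$ of full support, such that:
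\begin{enumerate}
\item $\int\chi_v\,\dr\Lambda_v(\cdot\miid y)=0$ for all $y$;
\item if $v\in\Delta$, then $\Lambda_v$ is a constant measure equivalent to $\mu_v$;
\item if $v\notin\Delta$, the values of $\Lambda_v$ are atomless, and there is a Borel map $d_v:\Xc_v\to\Xc_{\pa(v)}$ with $d_v=y$ $\Lambda_v(\cdot\miid y)$-a.s.\ for every $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\Xc_v$ has two points, take $\chi_v=\pm1$ and the uniform measure. Otherwise choose open balls $O_0,O_1,O_2$ with disjoint closures, and put $\omega=e^{2\pi i/3}$. Extending an angle function by Tietze's theorem gives a continuous $\chi_v$ with $\chi_v=\omega^j$ on $O_j$. We next choose a kernel $\lambda$ of full support and kernels $\lambda_j$ concentrated on $O_j$.

If $v\in\Delta$, take $\lambda=\mu_v$ and $\lambda_j=\mu_v(\cdot\mid O_j)$.

If $v\notin\Delta$, extend $O_0,O_1,O_2$ to a sequence $(O_n)_{n\ge0}$ of nonempty open sets that contains a base. Every nonempty Polish space without isolated points contains a Cantor set \cite[Theorem~6.2]{kechris}, which we can shrink to a nowhere dense one. So we can choose, inductively, pairwise disjoint nowhere dense Cantor sets $C_n\subseteq O_n$. Let $\theta$ embed $\Xc_{\pa(v)}$ as a $G_\delta$ subset of $[\frac13,\frac23]^{\mathbb N}$ \cite[Theorem~4.14]{kechris}. Identify $C_n$ with $\{0,1\}^{\mathbb N\times\mathbb N}$. Let $\lambda_n(\cdot\miid y)$ be the law on $C_n$ of independent bits with success probability $\theta_k(y)$ in row $k$. This kernel is weakly continuous and has atomless values. By the strong law of large numbers, the row frequencies equal $\theta(y)$ almost surely. Define $d_v$ on each $C_n$ by applying $\theta^{-1}$ to these frequencies where possible, and give it a fixed value elsewhere. Put $\lambda=\sum_{n\ge0}2^{-n-1}\lambda_n$.

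In both cases let $m(y)=\int\chi_v\,\dr\lambda(\cdot\miid y)$, which is continuous, and set
\[
 \Lambda_v\coloneqq\tfrac14\lambda+\sum_{j=0}^2\Bigl(\tfrac14-\tfrac16\re(m\,\omega^{-j})\Bigr)\lambda_j .
\]
The four weights are positive and sum to one. The mean of $\chi_v$ is $m/4-m/4=0$. The other properties are inherited from $\lambda$ and the $\lambda_j$.
\end{proof}

\begin{proposition}\label{prop:necessary}
Assume that $\Xc_v$ has no isolated points for $v\in\Vc\sm\Delta$. If \textup{(C1)} or \textup{(C2)} fails, two models in $\Mb(\Af;\Delta,\Rc)$ have the same observational law and different effects at $x_B^*$. If $\Delta=\Vc$ and $\Rc=\emptyset$, they can be chosen in $\Mb_c^+(\Af)$.
\end{proposition}

\begin{proof}
\textbf{Step 1: the form of the models.} Let $\pi$ be the ordered product of all the $\Lambda_v$. Let $\pi^*$ be the ordered product of the $\Lambda_v$, $v\in\Dc$, with $x_B=x_B^*$. Given a transparent path $w\to s_1\to\dots\to s_k\to v$, put
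\[
 \hat x_w\coloneqq
 \begin{cases}x_w,&k=0,\\ (d_{s_1}^{\,w}\circ d_{s_2}^{\,s_1}\circ\dots\circ d_{s_k}^{\,s_{k-1}})(x_{s_k}),&k\ge1,\end{cases}
\]
where $d_s^{\,p}$ is the $p$-coordinate of $d_s$. This is a Borel function of an exempt parent of $v$, and $\hat x_w=x_w$ $\pi$-a.s.

Our models have the directed edges of $\Af$ and one latent root for each bidirected edge. Each root is uniform on a torus, or is constant if it is not used. The observed mechanisms have the form $p_v\cdot\Lambda_v$, where $p_v=1+\re(\gamma_v\chi_v(x_v))$. The coefficient $\gamma_v$ will be a Borel function of the parents with $|\gamma_v|\le\frac34$, continuous in the non-exempt parents. By Lemma~\ref{lem:base}, these are Markov kernels satisfying (M1). They satisfy (M2) directly if $v\in\Delta$, and by Lemma~\ref{lem:conv}(1) otherwise.

The observational law has density $\mathbb E_u\prod_{v\in\Vc}p_v$ with respect to $\pi$, where $\mathbb E_u$ averages over the latent roots. The law $\Qc[\Dc](\cdot\miid x_B^*)$ has density $\mathbb E_u\prod_{v\in\Dc}p_v$ with respect to $\pi^*$. We call the latter the interventional density.

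\medskip
\noindent\textbf{Step 2: transmitting a difference to $A$.} Put $h_v=\re\chi_v$. For each $w\in\Dc\sm A$ choose an $\Af$-child $c(w)\in\Dc$. For $v\in\Dc$ define
\[
 \eta_v\coloneqq\prod_{w:\,c(w)=v}h_w(x_w),\qquad\xi_v\coloneqq h_v(x_v)\,\eta_v .
\]
Given a nonempty $S\subseteq\Dc$ and $\varepsilon\in(0,\frac12]$, let $g_v=1+\varepsilon\xi_v$ for $v\in\Dc\sm S$, and let $g_v=1$ at all other observed nodes. Write $\xi_S=\prod_{s\in S}\xi_s$. The integral
\[
 \int\prod_{a\in A}h_a\cdot\xi_S\prod_{v\in\Dc}g_v\;\dr\pi^*
\]
is a polynomial in $\varepsilon$. Its coefficient of $\varepsilon^{|\Dc\sm S|}$ is $\int\prod_{v\in\Dc}h_v^2\,\dr\pi^*$, which is positive because $\pi^*$ has full support. Choose $\varepsilon$ so that the integral is nonzero. It now suffices to find two models with equal observational laws whose interventional densities differ by a nonzero multiple of
\begin{equation}\label{eq:difference}
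 \xi_S\prod_{v\in\Dc}g_v .
\end{equation}

\medskip
\noindent\textbf{Step 3: failure of (C1).} Take a transparent path from $b\in B$ to $t\in\Dc$ that violates (C1). An interior node in $B$ would lie outside $\Delta$ and start another violating path. So we may assume that the interior avoids $B$, and hence lies in $\Dc$. Let $S=\{t\}$. The first model has $p_v=g_v$ for all $v$. The second differs only in that
\[
 p_t=1+\tfrac12\,\xi_t\,\one\{\hat x_b=x_b^*\}.
\]
No value of $\Lambda_b$ charges $x_b^*$, so the indicator vanishes $\pi$-a.s. Under $\pi^*$ it equals one almost surely. The observational laws therefore agree, and the interventional densities differ by one half of \eqref{eq:difference}.

\medskip
\noindent\textbf{Step 4: failure of (C2), the first model.} By Lemma~\ref{lem:hedge}, some $S\in\Distr(\Af_\Dc)$ has a hedge $F$ in $\Af^+$. As $S$ is a district of $\Af_\Dc$, we have $F\nsubseteq\Dc$. Put $W=F\sm S$. For each $w\in W$ choose an $\Af^+$-child $c^+(w)\in F$. Let $\hat x_w=x_w$ if this edge belongs to $\Af$, and otherwise define $\hat x_w$ from a transparent path to $c^+(w)$.

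For $I\subseteq W\cap\Dc$ and $v\in F$ put
\[
 f_{v,I}\coloneqq\alpha_{v,I}\prod_{\substack{w\in W\\c^+(w)=v}}\overline{\chi_w(\hat x_w)}\prod_{\substack{w\in I\\c^+(w)=v}}h_w(\hat x_w),
 \qquad
 \alpha_{v,I}\coloneqq
 \begin{cases}\xi_v,&v\in S,\\ \varepsilon\eta_v\chi_v(x_v),&v\in I,\\ \chi_v(x_v),&v\in W\sm I.\end{cases}
\]
Since $|\chi_w|=1$, we have $\pi$-almost surely
\begin{equation}\label{eq:sum}
 \sum_I\prod_{v\in F}f_{v,I}=\xi_S\sum_I\prod_{w\in I}\varepsilon\xi_w=\xi_S\prod_{v\in F}g_v .
\end{equation}

Choose a spanning tree of bidirected edges on $F$ and orient its edges arbitrarily. The latent root of a tree edge $e$ carries independent uniform variables $u_{e,I}\in\mathbb T$, one for each $I$. Define
\[
 \zeta_{v,I}\coloneqq\prod_{e\text{ entering }v}u_{e,I}\prod_{e\text{ leaving }v}u_{e,I}^{-1},
\]
so that $\prod_{v\in F}\zeta_{v,I}=1$. With $\tau=2^{-|W|-3}$, the first model has $p_v=g_v$ for $v\notin F$ and
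\[
 p_v=g_v+\tau\sum_I\bigl(f_{v,I}\zeta_{v,I}+\overline{f_{v,I}\zeta_{v,I}}\bigr)\qquad(v\in F).
\]
Since $|f_{v,I}|\le1$ and $2\tau\cdot2^{|W|}=\frac14$, this has the form required in Step~1.

Expand $\prod_{v\in F'}p_v$ for $F'\subseteq F$. In each term, a node selects either $g_v$, or an index $I$ together with one of the two conjugate summands. Suppose that one selection of the second kind is made by a nonempty proper subset of $F$. Some tree edge $e$ has exactly one endpoint in this subset. The exponent of $u_{e,I}$ in the term is then $\pm1$ or $\pm2$, and the term averages to zero. It follows that
\begin{equation}\label{eq:tree}
 \mathbb E_u\prod_{v\in F'}p_v=\prod_{v\in F'}g_v+\one\{F'=F\}\cdot2\tau^{|F|}\re\sum_I\prod_{v\in F}f_{v,I}.
\end{equation}
By \eqref{eq:sum}, the observational density is $(1+2\tau^{|F|}\xi_S)\prod_{v\in\Vc}g_v$. Since $F\cap\Dc\ne F$, the interventional density is $\prod_{v\in\Dc}g_v$.

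\medskip
\noindent\textbf{Step 5: failure of (C2), the second model.} Choose an oriented spanning tree of bidirected edges on $S$, with one uniform variable in $\mathbb T$ on each edge. Define $\zeta_s$ as above, with $\zeta_s=1$ if $|S|=1$. Put $\sigma=\tau^{|F|/|S|}\le\tau$ and
\[
 p_s=1+\sigma\xi_s(\zeta_s+\overline{\zeta_s})\quad(s\in S),\qquad p_v=g_v\quad(v\notin S).
\]
The expansion that gave \eqref{eq:tree} now gives $\mathbb E_u\prod_{s\in S}p_s=1+2\tau^{|F|}\xi_S$. So the observational density is that of the first model. The interventional density is $(1+2\tau^{|F|}\xi_S)\prod_{v\in\Dc}g_v$, which differs from that of the first model by $2\tau^{|F|}$ times \eqref{eq:difference}.

Finally, let $\Delta=\Vc$ and $\Rc=\emptyset$. Then only (C2) can fail, and no decoding is used. Every $p_v$ is jointly continuous in all its arguments and lies in $[\frac14,\frac74]$, and the latent roots have full support. Thus \eqref{eq:domination} holds with $\lambda_v=\mu_v$, and both models belong to $\Mb_c^+(\Af)$.
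\end{proof}

This completes the proofs of Theorems~\ref{thm:id} and~\ref{thm:criterion}.

\section{Discussion}

The pointwise ID algorithm of \cite{chen} rests on full support, continuity and reference measures. Theorem~\ref{thm:id} shows that the reference measures can be removed, together with the support conditions on latent nodes and continuity in latent roots. The graphical criterion stays the same. We have also proved the completeness assertion of \cite[Theorem~5.3]{chen} inside the class considered there, for every choice of Polish spaces with at least two points. Full support at the observed nodes cannot simply be omitted, as the Gaussian model in \cite[Example~2.3]{chen} shows.

Theorem~\ref{thm:criterion} describes how continuity and densities substitute for each other. Nodes without densities can pass on the exact values of their ancestors, and a discontinuous mechanism can read these values. This obstructs identification in two ways: it lets a mechanism recognize a treatment value of probability zero, or it supplies the missing edges of a hedge. Apart from the hedges already present in $\Af$, there is no other obstruction.

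Some questions remain. When $\Rc\ne\emptyset$, our proof shows that the observational law determines the effect, but it does not give a closed formula. At dominated nodes the criterion uses continuity in total variation, and we have not determined what a density contributes when its kernel is only weakly continuous and Borel edges are present. Conditional effects are not treated here.

\end{document}
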